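# Expected Improvement for Composite Functions Can Stall When There Are Many Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how expected improvement for composite functions (EI-CF) depends on the number $m$ of outputs. The outputs are independent Gaussian processes on $[0,1]^d$ with a Matérn-type kernel of smoothness $\nu$, and the objective is a sum of smooth, strictly convex losses, such as least squares. Random search reduces the regret to any fixed fraction of the objective's range with a budget independent of $m$. Suppose that EI-CF is maximized to within a factor of two, under a model that has the right correlation function but overestimates the variance by a factor $1+\gamma\le 2$. We show that, with probability bounded away from zero, it needs $\Omega((\gamma\sqrt m)^{d/(2\nu)})$ evaluations. Its convergence is uniform in large $m$ if and only if $\gamma=O(m^{-1/2})$. For least squares, learning each variance under the Jeffreys prior still leaves a lower bound of $\Omega(m^{d/(4\nu+2d)})$. When a small positive improvement margin is used, both bounds remain valid and are attained.

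## 1. Introduction

We study the maximization of $f(x)=g(h(x))$, where $h$ is an expensive function with $m$ outputs and $g$ is known. The main example is the calibration of a simulator, where $-g$ is a sum of $m$ squared errors. When the simulator returns a spectrum or an image, $m$ is large.

Astudillo and Frazier (2019) model $h$ by a Gaussian process (GP) and sample where the implied expected improvement in $f$, called EI-CF, is largest. They prove consistency for fixed $m$ and report large gains on problems with up to twelve outputs. They also argue that vector outputs increase the advantage of the method, and that modeling the outputs independently keeps it usable when there are many.

In this paper, we show that the number of evaluations need not scale so well. We use idealized versions of their two GP-generated test problems, with a Matérn-type kernel. If the model overestimates the variance by a constant factor, EI-CF behaves as a local search for order $m^{d/(4\nu)}$ evaluations. During that time it takes only short steps and crosses no appreciable ridge of the loss. Random search needs a budget independent of $m$ on the same problems.

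Intuitively, a larger variance should encourage exploration. For a convex loss, however, it also raises the predicted mean. At a point with posterior variance $s^2$, a relative excess $\gamma$ adds about $\gamma ms^2$ to the predicted loss, while the true loss varies over the domain by only about $\sqrt m$. Points with $s^2\gg 1/(\gamma\sqrt m)$ therefore appear hopeless.

Inferring the variances does not necessarily help. Under the Jeffreys prior, the posterior mean of a variance after $n$ observations is too large by a relative amount of about $2/n$. This bias has the same sign for every output, and for least squares it is enough to give a polynomial lower bound.

We also show that $m^{-1/2}$ is the exact order of overestimation that EI-CF tolerates, and that our exponents are exact when a small positive margin is used. For the original rule, which has no margin, we prove the lower bounds but not matching upper bounds.

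## 2. Related Work

### 2.1. Related Methodological Literature

The closest work is that of Astudillo and Frazier (2019). Their consistency theorem, which extends Vazquez and Bect (2010), concerns a fixed function in a reproducing kernel Hilbert space and gives no rate. Guarantees for other algorithms that use intermediate outputs appear in Li and Scarlett (2022), Kudva and Paulson (2025), and Wang and Jones (2026). To our knowledge, no earlier work bounds the cost of EI-CF from below in terms of $m$ on random instances.

For classical expected improvement, the recognized danger is a variance that is too small. Bull (2011) shows that standard estimates can prevent convergence and repairs this by inflating the scale. Benassi et al. (2011) recommend integrating the variance out. Our results show that inflation and integration can themselves suppress exploration for composite objectives.

The idea that uncertainty under a quadratic cost discourages informative actions is known in adaptive control as caution, or turn-off (Åström and Wittenmark, 1995). Our proofs use an inequality of Bobkov and Götze (1999) and a counting argument of the kind used in greedy kernel interpolation (Santin et al., 2023).

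### 2.2. Related Application Literature

Uhrenholt and Jensen (2019) treat least squares through a noncentral chi-squared predictive law. In optical metrology, Plock et al. (2022, 2023) report that the predicted probability of improvement collapses when there are many output channels. Our analysis gives one mechanism for such a collapse and quantifies its cost. Composite objectives with very many outputs also appear in Maddox et al. (2021) and Yoon et al. (2026).

## 3. Problem Description and Baseline

Let $\mathcal X=[0,1]^d$. Let $k$ be a stationary kernel with $k(0)=1$ whose spectral density lies between two positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$, where $\nu>0$. This includes every Matérn kernel and the smooth compactly supported kernels of Wendland (2005).

The outputs $h_1,\dots,h_m$ are independent $\mathcal{GP}(0,k)$ functions, evaluated jointly and without noise. The target $y\sim\mathcal N(0,\rho^2I_m)$, with $\rho\ge0$, is known and independent of $h$. The objective is $f=-L$, where
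$$L(x)=\sum_{j=1}^m\psi\big(h_j(x)-y_j\big),\qquad \psi\in C^2(\mathbb R),\quad 0<\psi''(w)\le Ce^{C|w|}.$$
The choices $\psi(w)=w^2$ and $\psi(w)=e^w$, the latter with $\rho=0$, give the outer functions of the two GP-generated problems of Astudillo and Frazier.

We fix an initial design of $n_0\ge1$ distinct points and write $X_n=\{x_1,\dots,x_n\}$. Since $\mathbb EL(x)$ does not depend on $x$, we normalize by setting
$$\ell(x)=\frac{L(x)-\mathbb EL(x)}{\sqrt m},\qquad \ell_n^*=\min_{X_n}\ell,\qquad R_n=\ell_n^*-\min_{\mathcal X}\ell .$$
Fix $0<\kappa<\min(\nu,1)$, and let $\|\cdot\|_\kappa$ be the supremum norm plus the $\kappa$-Hölder seminorm.

**Proposition 1.** *We have $\sup_m\mathbb E\|\ell\|_\kappa^2<\infty$. As $m\to\infty$, $\ell$ converges in law in $C(\mathcal X)$ to a Gaussian field $G$ with full support. Uniform random search satisfies $\mathbb ER_n\le Cn^{-\kappa/d}$, with $C$ independent of $m$.*

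Thus $R_n$ measures regret on the scale of the range of $f$.

Call a continuous function $\phi$ *trapping* if no connected subset of $\{\phi\le\min_{X_{n_0}}\phi\}$ contains both an initial point and a global minimizer. Continuous descent from the best initial point cannot minimize such a function. Define
$$p=\mathbb P(G\text{ is trapping}).$$
Full support gives $p>0$. Indeed, take a function that vanishes outside a small ball missing $X_{n_0}$ and has a negative well surrounded by a positive ridge. All functions uniformly close to it are trapping.

## 4. Our Results

### 4.1. Statistical Model

The algorithm models the outputs as independent $\mathcal{GP}(0,V_jk)$ functions. We consider two treatments of the variances.

**(F) Fixed variance.** Here $V_j=1+\gamma$, where $\gamma\in[0,1]$ may depend on $m$.

**(B) Bayesian variance.** The $V_j$ have independent conjugate priors with density proportional to $v^{-\alpha/2-1}e^{-\beta/(2v)}$, where $\alpha,\beta\ge0$ and $\beta>\alpha-2$. This covers the Jeffreys prior, $\alpha=\beta=0$, and every inverse-gamma prior whose mean exceeds the true variance. Under (B) we always assume $\psi(w)=w^2$ and $n_0\ge5$.

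Let $\mu_n$ and $\sigma_n^2$ be the usual posterior mean and variance for the kernel $k$. Under the model's posterior,
$$h_j(x)=\mu_{n,j}(x)+\sigma_n(x)\sqrt{V_j}\,Z_j,$$
with independent standard normal $Z_j$. Under (B), the $V_j$ are independent with law $(\beta+S_{nj})/\chi^2_{\alpha+n}$, where
$$S_{nj}=\sum_{i\le n}\frac{(h_j(x_i)-\mu_{i-1,j}(x_i))^2}{\sigma_{i-1}^2(x_i)}.$$
We write $\widetilde{\mathbb E}_n$ and $\widetilde{\mathbb P}_n$ for the model's posterior, and $\mathbb E$ and $\mathbb P$ for the true law.

### 4.2. Acquisition Functions

For a margin $\xi\ge0$, let
$$A_n(x)=\widetilde{\mathbb E}_n\,u\big(\ell_n^*-\xi-\ell(x)\big).$$
With $u(w)=w^+$ and $\xi=0$, this is EI-CF divided by $\sqrt m$. With $u(w)=\mathbb 1\{w>0\}$, it is the composite probability of improvement, PI-CF. Theorems 1–3 cover both choices of $u$.

For $n\ge n_0$, the algorithm measurably selects an unevaluated point with
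$$A_n(x_{n+1})\ge\tfrac12\sup_x A_n(x).$$

### 4.3. Lower Bounds

For $q\in\{1,d\}$, define
$$\begin{aligned}\text{(F):}&\quad \Lambda_n=\gamma\sqrt m,&& N_q=(\gamma\sqrt m)^{q/(2\nu)},\\ \text{(B):}&\quad \Lambda_n=\sqrt m/n,&& N_q=m^{q/(4\nu+2q)}.\end{aligned}$$
The quantity $\Lambda_n$ measures the penalty that the model places on uncertainty. Constants below may depend on $d,k,\psi,\rho,\alpha,\beta$, the initial design, and the parameters fixed at the start of a statement. They never depend on $m$, $\gamma$ or $n$.

Our first result says that the algorithm is a local search for order $N_d$ evaluations.

**Theorem 1.** *For every $\delta,b\in(0,1]$ there are $c,\xi_0,C>0$ such that the following holds if $\xi\le\xi_0$ and $N_d\ge C$. With probability at least $1-\delta$, for all $n_0\le n\le cN_d$,*
$$\operatorname{dist}(x_{n+1},X_n)\le C\Lambda_n^{-1/(2\nu)}\qquad\text{and}\qquad \ell(x_{n+1})\le\ell_n^*+b .$$

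Our second result gives the resulting regret.

**Theorem 2.** *(a) For every $p'<p$ there are $b,c,\xi_0,C>0$ such that, if $\xi\le\xi_0$ and $N_d\ge C$,*
$$\mathbb P(R_n>b)\ge p'\qquad\text{for all } n_0\le n\le cN_d .$$
*(b) For Lebesgue-almost every initial design, the same holds for every $p'<1$ in the range $n_0\le n\le cN_1$.*

*Both statements also hold for the regret at a maximizer of the model's posterior mean of $f$.*

For example, take the Matérn-$5/2$ kernel in ten dimensions. Part (a) gives $\Omega(\gamma^2m)$ evaluations under (F) and $\Omega(m^{1/3})$ under (B).

### 4.4. Sharpness

With a positive margin, order $N_d$ evaluations suffice.

**Theorem 3.** *For every $\delta,\xi\in(0,1]$ there is $C$ such that $\mathbb P(R_n\le2\xi)\ge1-\delta$ whenever $N_d\ge C$ and $n\ge CN_d$.*

For fixed $0<\xi\le\min(\xi_0,b/2)$, Theorems 2 and 3 show that reaching regret $2\xi$ with sufficiently high fixed confidence takes $\Theta(N_d)$ evaluations.

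The dependence on $m$ disappears when the variance is accurate to order $m^{-1/2}$.

**Theorem 4.** *For every $\Lambda,b,\delta>0$ there is $n$, independent of $m$, with the following property. Suppose that EI-CF without margin uses, at each time $i$, a common and possibly data-dependent variance $1+\gamma_i$ with $|\gamma_i|\le\min(1/4,\Lambda/\sqrt m)$. Then $\mathbb P(R_n>b)\le\delta$.*

Theorems 2 and 4 together locate the threshold.

**Corollary 1.** *Under (F) with $\gamma=\gamma(m)$, EI-CF without margin satisfies*
$$\lim_{n\to\infty}\limsup_{m\to\infty}\mathbb P(R_n>b)=0\quad\text{for all } b>0$$
*if and only if $\gamma(m)=O(m^{-1/2})$.*

Theorem 4 also gives a remedy in our setting, where the true variances are equal. The pooled estimate $\sum_jS_{nj}/(mn)$ is a reverse martingale with mean $1$ and variance $2/(mn)$. It therefore stays within $\Lambda/\sqrt m$ of $1$ for all $n$, with probability at least $1-2/\Lambda^2$. With this estimate, EI-CF has the uniform convergence displayed in Corollary 1.

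## 5. Calibration with an Exact Fit

So far the target has been independent of the simulator. The failure can also occur when the data come from the simulator itself, and the regret in $f$ is then of order $m$.

**Corollary 2.** *Let $\psi(w)=w^2$ and $y=h(x^\circ)$ for an unknown $x^\circ\in\mathcal X$, so that $\min L=0$. Suppose that $k$ vanishes beyond distance $r_0$ and that $\operatorname{dist}(x^\circ,X_{n_0})>r_0$. There are $p_0,c,\xi_0,C>0$ such that, if $\xi\le\xi_0$ and $N_d\ge C$, then with probability at least $p_0$,*
$$L(x_n)\ge m\qquad\text{for all } n\le cN_d .$$
*With $N_1$ in place of $N_d$, any $p_0<1$ is possible.*

In comparison, $\mathbb EL(x)=2m(1-k(x-x^\circ))$. The best of $n$ uniform random points therefore has expected loss at most $Cmn^{-2\kappa/d}$.

## 6. Conclusion and Future Work

On the problems studied here, no convergence guarantee for EI-CF can be both uniform in the number of outputs and robust to a constant-factor overestimate of the variance.

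Our results do not contradict the experiments of Astudillo and Frazier, which use few outputs, a squared exponential kernel and estimated length scales. They also assume accurate maximization. A Monte Carlo implementation that sees no improvement and falls back on a random point is not covered. The exact cost without a margin remains open, as does the behavior of composite knowledge gradient and entropy search.

## A. Proofs of the Main Results

### A.1. Basic Definitions

Let $\mathcal F_n$ be generated by $y$ and the first $n$ evaluations. Under the true law, $h(x)$ given $\mathcal F_n$ is $\mathcal N(\mu_n(x),\sigma_n^2(x)I_m)$, even though the design is adaptive. In particular, the summands defining the $S_{nj}$ are independent $\chi_1^2$ variables.

Write $\operatorname{avg}$ for the average over $j\le m$, and set $\ell_n(x)=\mathbb E[\ell(x)\mid\mathcal F_n]$. For given $n$ and $x$, abbreviate
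$$s=\sigma_n(x),\qquad a_j=\mu_{n,j}(x)-y_j,\qquad v_j=\widetilde{\mathbb E}_nV_j,$$
$$D=\ell_n(x)-\ell_n^*+\xi,\qquad P=\widetilde{\mathbb E}_n\ell(x)-\ell_n(x),\qquad W=\widetilde{\mathbb E}_n\ell(x)-\ell(x).$$
Here $D$ is the expected shortfall under the true law, $P$ is the model's bias, and $W$ is centered under the model. Then
$$A_n(x)=\widetilde{\mathbb E}_n\,u(W-D-P).$$

The definitions give
$$\Lambda_n\ge N_q^{2\nu/q}\ \text{ for } n\le N_q,\qquad \Lambda_n\le N_q^{2\nu/q}\ \text{ for } n\ge N_q. \tag{1}$$
Also $\Lambda_n\le\sqrt m$. If $N_d$ is large, then so are $m$ and $N_1$, and $N_1\le N_d$. Under (B) we consider only $n\le\sqrt m$, which suffices because $N_d=o(\sqrt m)$. Proposition 1 and Lemma B.1 are proved in Appendix B.

### A.2. Preliminary Results

We first control all posteriors of the run simultaneously.

**Lemma A.1.** *There is $c_0>0$ such that, for every $\delta>0$, there is $K\ge1$ with the following property. For all large $m$, on an event $\mathcal E$ of probability at least $1-\delta$, the following hold for all $n\ge n_0$ and all $x$.*

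1. $\|\ell\|_\kappa\le K$ *and* $\|\ell_n\|_\kappa\le K$.
2. $\operatorname{avg}e^{c_0a_j^2}\le K$.
3. $\operatorname{avg}\mathbb E_Z|\psi'(a_j+sZ)|\ge c_0$, *where $Z$ is standard normal.*
4. *Under (B), for $n\le\sqrt m$,*
$$\operatorname{avg}\big(v_j^4+\widetilde{\mathbb E}_nV_j^{-1}\big)\le K,\qquad \frac1{Kn}\le\operatorname{avg}v_j-1\le\frac Kn .$$

*Proof.* By Jensen's inequality, $\|\ell_n\|_\kappa$ and $\operatorname{avg}e^{c_0a_j^2}$ are at most the conditional expectations, given $\mathcal F_n$, of
$$\|\ell\|_\kappa\qquad\text{and}\qquad\operatorname{avg}\exp\big(c_0\|h_j-y_j\|_\infty^2\big).$$
These variables have bounded means, by Proposition 1 and, for small $c_0$, Fernique's theorem. Markov's inequality and Doob's maximal inequality give 1 and 2.

By the law of large numbers in $C(\mathcal X)$, the variable $\inf_x\operatorname{avg}|\psi'(h_j(x)-y_j)|$ converges in $L^1$ to a positive constant. Doob's inequality, applied to its deviation from that constant, gives 3 for small $c_0$.

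For 4, we have $v_j=(\beta+S_{nj})/(\alpha+n-2)$ and $\widetilde{\mathbb E}_nV_j^{-1}=(\alpha+n)/(\beta+S_{nj})$. The sequence
$$\operatorname{avg}\big[(S_{nj}/n)^4+n/S_{nj}\big],\qquad n\ge5,$$
is a reverse submartingale with bounded mean, so the maximal inequality gives the first bound. Next,
$$\operatorname{avg}v_j-1=\frac{(\beta-\alpha+2)+(\operatorname{avg}S_{nj}-n)}{\alpha+n-2}.$$
The martingale $\operatorname{avg}S_{nj}-n$ has variance $2n/m$. By Kolmogorov's inequality, its absolute value stays below $(\beta-\alpha+2)/2$ for all $n\le\sqrt m$, with probability tending to one. ∎

Since $\ell_n=\ell$ on $X_n$, part 1 and Lemma B.1(a) give, on $\mathcal E$,
$$\operatorname{dist}(x,X_n)\le Cs^{1/\nu},\qquad|\ell_n(x)-\ell(x)|\le Cs^{\kappa/\nu}. \tag{2}$$

Next we bound the model's bias and its chance of a favorable outcome.

**Lemma A.2.** *There are $c_1,C_1>0$, depending on $K$, such that the following hold on $\mathcal E$. Call $t>0$ admissible if we are under (F), or if $t\le c_1\sqrt m$.*

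1. $c_1\Lambda_ns^2\le P\le C_1\Lambda_ns^2$.
2. $\widetilde{\mathbb E}_ne^{tW}\le e^{C_1t^2s^2}$ *for admissible $t$.*
3. $\widetilde{\mathbb P}_n(W\ge z)\ge C_1^{-1}e^{-C_1z^2/s^2}$ *for $0<s\le c_1$ and $0\le z\le c_1\sqrt m$.*

*Proof.* We repeatedly use that $\operatorname{avg}e^{C|a_j|}$ is bounded, by Lemma A.1(2), and that $s\le1$.

*Part 1.* Under (B), $P=\sqrt m\,s^2(\operatorname{avg}v_j-1)$, and Lemma A.1(4) applies. Under (F), the heat equation gives
$$P=\frac{\sqrt m}2\int_{s^2}^{(1+\gamma)s^2}\operatorname{avg}\mathbb E_Z\,\psi''(a_j+\sqrt w\,Z)\,dw .$$
The integrand is bounded above by the growth condition on $\psi''$. At least half of the indices satisfy $a_j^2\le c_0^{-1}\log(2K)$. Since $\psi''$ is positive and continuous and $w\le2$, the integrand is also bounded below by a positive constant.

*Part 2 under (F).* We use the following inequality of Bobkov and Götze (1999). If $Z$ is a standard Gaussian vector and $\phi(Z)$ is integrable, then
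$$\log\mathbb E\exp\Big(\inf_w\big\{\phi(w)+\tfrac12|Z-w|^2\big\}\Big)\le\mathbb E\phi(Z).$$
Under the model, $\ell(x)=F(Z)$ with $F$ convex. Take $\phi=-tF+t^2|\nabla F|^2/2$. Convexity gives $-tF(z)\le\phi(w)+|z-w|^2/2$ for all $z,w$. Hence
$$\log\widetilde{\mathbb E}_ne^{tW}\le\frac{t^2}2\mathbb E_Z|\nabla F|^2=\frac{t^2(1+\gamma)s^2}2\operatorname{avg}\mathbb E_Z\,\psi'\big(a_j+s\sqrt{1+\gamma}\,Z_j\big)^2\le Ct^2s^2 .$$

*Part 2 under (B).* Put $\lambda=t/\sqrt m$ and $Y_j=(a_j+s\sqrt{V_j}Z_j)^2-a_j^2$. Since $Y_j\ge-a_j^2$, Taylor's formula gives
$$e^{-\lambda Y_j}\le1-\lambda Y_j+\tfrac12\lambda^2Y_j^2e^{\lambda a_j^2}.$$
Because $\alpha+n\ge5$, we have $\widetilde{\mathbb E}_nV_j^2\le3v_j^2$, and so $\widetilde{\mathbb E}_nY_j^2\le s^2(4a_j^2v_j+9v_j^2)$. By independence,
$$\log\widetilde{\mathbb E}_ne^{tW}\le\tfrac12t^2s^2\operatorname{avg}\big[e^{\lambda a_j^2}(4a_j^2v_j+9v_j^2)\big].$$
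For $\lambda\le c_0/4$, the average is bounded by Cauchy–Schwarz and Lemma A.1(2, 4).

*Part 3.* For $\theta\in[0,1]$, let $Q_\theta$ be the predictive law with each $a_j$ replaced by $a_j-\theta\operatorname{sgn}\psi'(a_j)$. The derivative in $\theta$ of the mean of $\ell(x)$ under $Q_\theta$ is at most
$$-\sqrt m\,\big(\operatorname{avg}|\psi'(a_j)|-C(\theta+s)\big).$$
This follows from the bound on $\psi''$ under (F), and from the linearity of $\psi'$ under (B). Lemma A.1(3) gives $\operatorname{avg}|\psi'(a_j)|\ge c_0-Cs$. Keep the centering in $W$ fixed. Then, for sufficiently small $\theta$ and $s$, the mean of $W$ under $Q_\theta$ is at least $c_0\theta\sqrt m/2$.

The variance of $W$ under $Q_\theta$ is at most $Cs^2$. To see this, bound the variance of each summand by its mean squared difference from its value at $Z_j=0$, and use the moment bounds above.

Choose $\theta=2(z+C's)/(c_0\sqrt m)$, with $C'$ large. This $\theta$ is small enough if $c_1$ is small, and Chebyshev's inequality gives $Q_\theta(W\ge z)\ge1/2$. Conditioning on the $V_j$ gives
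$$\mathrm{KL}(Q_\theta\,\|\,\widetilde{\mathbb P}_n)\le\frac{\theta^2}{2s^2}\sum_j\widetilde{\mathbb E}_nV_j^{-1}\le C(1+z^2/s^2).$$
By data processing, the left side is at least $\frac12\log\big(1/\widetilde{\mathbb P}_n(W\ge z)\big)-\log2$. This proves the claim. ∎

Both choices of $u$ satisfy $u(w)\le e^{tw}$ for $t\ge1$, and $u(w)\ge\min(z,1)$ for $w\ge z>0$. On $\mathcal E$, we therefore have, for admissible $t\ge1$,
$$A_n(x)\le\exp\big(-tD-c_1t\Lambda_ns^2+C_1t^2s^2\big). \tag{3}$$
If $0<s\le c_1$, $0<2z\le c_1\sqrt m$ and $z\ge D+P$, we also have
$$A_n(x)\ge C_1^{-1}\min(z,1)\exp\big(-4C_1z^2/s^2\big). \tag{4}$$

### A.3. Proofs of the Lower Bounds

**Proof of Theorem 1.** We show that both conclusions hold on $\mathcal E$. Let $\eta\in(0,1)$ be a small constant, and put $\xi_0=\eta$ and $r=(\eta/K)^{1/\kappa}$. Fix $n\le cN_d$, with $c\le1$. By (1), we may assume that $\Lambda_n$ is as large as needed.

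First we find a point with a useful acquisition value. Let $\hat x$ be a best evaluated point. By comparing volumes, some point of $\mathcal X$ within distance $r$ of $\hat x$ is at distance at least $c'rn^{-1/d}$ from $X_n$. By Lemma B.1(a) and (1), its variance $\sigma_n^2$ is at least $\eta/\Lambda_n$, provided $c$ is small in terms of $\eta$. Since $\sigma_n(\hat x)=0$, the segment between the two points contains a point $x'$ with
$$\sigma_n^2(x')=\eta/\Lambda_n .$$

At $x'$ we have $D\le Kr^\kappa+\xi\le2\eta$ and $P\le C_1\eta$. Apply (4) with $z=(2+C_1)\eta$. For large $\Lambda_n$, the prefactor can be absorbed into the exponent, so
$$A_n(x_{n+1})\ge\tfrac12A_n(x')\ge e^{-C_2\eta\Lambda_n},$$
where $C_2$ does not depend on $\eta$.

Now apply (3) at $x_{n+1}$ with $t=c_2\Lambda_n$, where $c_2=\min(c_1,c_1/(2C_1))$. This $t$ is admissible. Comparing the two bounds gives, at $x_{n+1}$,
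$$D+\tfrac12c_1\Lambda_ns^2\le C_2\eta/c_2 .$$
Choose $\eta$ so that the right side is at most $b/2$. Since $D\ge-2K$, we obtain $s^2\le C/\Lambda_n$, and (2) gives the bound on the step length. Moreover $D\le b/2$, so (2) gives
$$\ell(x_{n+1})\le\ell_n^*+b/2+C\Lambda_n^{-\kappa/(2\nu)}\le\ell_n^*+b .\qquad∎$$

**Proof of Theorem 2.** (a) A *$b$-chain* for a continuous function $\phi$ is a sequence $z_0,\dots,z_J$ with $z_0\in X_{n_0}$ and $\phi(z_J)\le\min\phi+b$, such that for $i\ge1$,
$$|z_i-z_{i-1}|\le b,\qquad\phi(z_i)\le\min_{X_{n_0}}\phi+b .$$
Suppose that $\phi$ has $b$-chains for all $b>0$. A Hausdorff limit of these chains as $b\to0$ is a connected subset of $\{\phi\le\min_{X_{n_0}}\phi\}$ containing an initial point and a minimizer. Hence a trapping function has no $b$-chain once $b$ is small. We may thus fix $b$ so that $G$ has no $3b$-chain with probability greater than $p'$.

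If $\phi$ has no $3b$-chain, then no function within uniform distance $b$ of $\phi$ has a $b$-chain. By Proposition 1 and the portmanteau theorem, there is $\delta>0$ such that, for all large $m$, $\ell$ has no $b$-chain with probability at least $p'+\delta$.

Apply Theorem 1 with these $\delta$ and $b$. On $\mathcal E$, every step up to time $cN_d$ has length at most $b$ when $N_d$ is large. If $R_n\le b$, start at a best evaluated point and move repeatedly to the nearest earlier point until reaching $X_{n_0}$. In reverse order, these points form a $b$-chain for $\ell$. Therefore $\mathbb P(R_n>b)\ge p'$.

(b) For $x\ne x'$, full support implies $G(x)\ne G(x')$ almost surely. By Fubini's theorem, the minimizers of $G$ almost surely form a null set. For almost every initial design, $R_{n_0}$ therefore converges in law to an almost surely positive variable. Choose $b$ and $\delta$ such that $\mathbb P(R_{n_0}>2b)\ge p'+\delta$ for large $m$.

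On $\mathcal E$, Theorem 1 and (1) bound each of the first $cN_1$ steps by $C/N_1$. All these points lie within distance $Cc$ of $X_{n_0}$. Hence $R_n\ge R_{n_0}-K(Cc)^\kappa\ge R_{n_0}-b$ when $c$ is small.

Finally, let $x$ minimize $\widetilde{\mathbb E}_n\ell$. Then $\ell_n(x)+P\le\ell_n^*$, so $P\le2K$ and $s^2\le C/\Lambda_n$. By (2), $x$ is close to $X_n$, and $\ell(x)\ge\ell_n^*-b/2$ for large $N_d$. Both statements follow for $x$, with $b/2$ in place of $b$. ∎

**Proof of Corollary 2.** Choose $r>0$ so that $U=\{x\in\mathcal X:\operatorname{dist}(x,X_{n_0})\le r\}$ is at distance more than $r_0$ from $x^\circ$. Then $(y,h|_U)$ has the same law as in Section 3 with $\rho=1$. This pair determines the event that the first $n$ points lie in $U$ and that $L\ge m$ on $U$. It is therefore enough to bound the probability of that event in the model of Section 3.

On $\mathcal E$, we have $L\ge2m-K\sqrt m\ge m$ for large $m$. By the step bound in the proof of Theorem 2(b), the first $cN_1$ points lie in $U$ when $c$ is small. This proves the statement for $N_1$.

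For $N_d$, consider the event that $\ell>\ell(x_1)+1$ throughout the shell $\{r/2\le\operatorname{dist}(\cdot,X_{n_0})\le r\}$. By Proposition 1, it has probability at least some $2p_0>0$ for all large $m$. Apply Theorem 1 with $b=1$ and $\delta=p_0$. When both events occur, the first $cN_d$ points avoid the shell, and every step is shorter than $r/2$. These points remain in $U$. ∎

### A.4. Proofs of the Upper Bounds

**Proof of Theorem 3.** Work on $\mathcal E$. Write $N=N_d$ and consider times $N\le n\le C_*N$, with $C_*$ chosen at the end. For fixed $C_*$, we have $\Lambda_n\to\infty$ uniformly over these times as $N\to\infty$. Under (B), we also have $\Lambda_n/\sqrt m\le1/N$.

Suppose that $R_n>2\xi$. Let $x^*$ minimize $\ell$, and put $\eta=\xi/(4C_1)$. There are two cases.

- If $\sigma_n^2(x^*)\le\eta/\Lambda_n$, then at $x^*$ we have $P\le\xi/4$ and, by (2), $D\le-3\xi/4$. The point $x^*$ is unevaluated, so $s>0$. Lemma A.2(3) with $z=0$ gives $A_n(x^*)\ge\xi/(2C_1)$.
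- Otherwise, by continuity, some point has $s^2=\eta/\Lambda_n$. There we apply (4) with $z=2K+2$.

In either case, $A_n(x_{n+1})\ge e^{-C_3\Lambda_n}$ for a constant $C_3$ that does not depend on $C_*$.

Apply (3) at $x_{n+1}$ with $t=8C_3\Lambda_n/\xi$, which is admissible for large $N$. We obtain
$$D\le\xi/8+8C_1C_3\Lambda_ns^2/\xi .$$
Put $\eta'=\xi^2/(64C_1C_3)$. If $s^2\le\eta'/\Lambda_n$, then $D\le\xi/4$, and (2) gives $\ell(x_{n+1})\le\ell_n^*-\xi/2$. This can happen at most $4K/\xi$ times.

Otherwise $s^2>\eta'N^{-2\nu/d}$, by (1). By Lemma B.1(b), this can happen at most $C_4N$ times, with $C_4$ independent of $C_*$. Taking $C_*=C_4+2$ and $N$ large shows that $R_n>2\xi$ cannot hold throughout the interval. Since $R_n$ is nonincreasing, the theorem follows. ∎

**Proof of Theorem 4.** The density of $\mathcal N(0,(1+\gamma)I_m)$ with respect to $\mathcal N(0,I_m)$ has second moment $(1-\gamma^2)^{-m/2}$. For the reverse density, replace $\gamma$ by $-\gamma/(1+\gamma)$. Under our assumption, both moments are at most $e^{2\Lambda^2}$. By Cauchy–Schwarz, the mean of a function of $h(x)$ under either predictive law is thus at most $e^{\Lambda^2}$ times its $L^2$ norm under the other.

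Let $I_i=\ell_i^*-\ell_{i+1}^*\ge0$. Since $\sum_i\mathbb EI_i^2\le4\mathbb E\|\ell\|_\infty^2\le C$, some $i\in[n_0,n)$ satisfies $\mathbb EI_i^2\le C/(n-n_0)$. For every fixed $x$, with constants now depending on $\Lambda$,
$$\mathbb EA_i(x)\le2\,\mathbb EA_i(x_{i+1})\le C(\mathbb EI_i^2)^{1/2}\le C(n-n_0)^{-1/2}.$$
The reverse comparison and Markov's inequality give
$$\mathbb P\big(\ell(x)<\ell_i^*-b/2\big)\le C\big(2\,\mathbb EA_i(x)/b\big)^{1/2}\le Cb^{-1/2}(n-n_0)^{-1/4}.$$
By Proposition 1, there is a finite grid, independent of $m$, on which the minimum of $\ell$ is within $b/2$ of its global minimum with probability at least $1-\delta/2$. Take a union bound over this grid, use $\ell_n^*\le\ell_i^*$, and choose $n$ large. ∎

## B. Auxiliary Results

These facts are standard, and we include their proofs for convenience.

**Proof of Proposition 1.** Choose $\kappa<\kappa'<\min(\nu,1)$. The spectral upper bound gives $1-k(t)\le C|t|^{2\kappa'}$. The growth condition on $\psi$ and the Marcinkiewicz–Zygmund inequality then give, for every $q\ge2$,
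$$\mathbb E|\ell(x)|^q\le C_q,\qquad\mathbb E|\ell(x)-\ell(x')|^q\le C_q|x-x'|^{q\kappa'},$$
uniformly in $m$. Kolmogorov's continuity theorem yields the moment bound and tightness. The finite-dimensional central limit theorem identifies the limit $G$.

The variables $h_1(x)-y_1$ and $h_1(x')-y_1$ have correlation $(k(x-x')+\rho^2)/(1+\rho^2)$. By the Hermite expansion of $\psi$, the covariance of $G$ is a nonconstant power series in $k$ with nonnegative coefficients. Every positive integer power of $k$ has an everywhere positive spectral density. Thus $\int G\,d\lambda$ has positive variance for every nonzero finite signed measure $\lambda$ on $\mathcal X$. The support of a centered Gaussian measure is a closed subspace, so the Hahn–Banach theorem gives full support.

For random search, $R_n\le\|\ell\|_\kappa\operatorname{dist}(x^*,X_n)^\kappa$, where $x^*$ minimizes $\ell$. The design is independent of $\ell$, and $\mathbb E\operatorname{dist}(x,X_n)^\kappa\le Cn^{-\kappa/d}$ uniformly in $x$. ∎

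**Lemma B.1.** *For every sequence of distinct points in $\mathcal X$:*

*(a) $\sigma_n(x)\ge c\operatorname{dist}(x,X_n)^\nu$ for all $n\ge1$ and all $x$.*

*(b) For $0<\tau\le1$, at most $C\tau^{-d/\nu}$ indices satisfy $\sigma_n(x_{n+1})\ge\tau$.*

*Proof.* (a) Let $r=\operatorname{dist}(x,X_n)>0$. Rescale a fixed smooth bump so that it equals one at $x$ and vanishes outside the open ball of radius $r$ about $x$. By the spectral lower bound, its norm in the reproducing kernel Hilbert space of $k$ is at most $Cr^{-\nu}$. It vanishes on $X_n$, so the interpolation error bound gives $1\le Cr^{-\nu}\sigma_n(x)$.

(b) Take $J$ such points and let $\Gamma$ be their kernel matrix. Conditioning on fewer points increases variances, so $\det\Gamma\ge\tau^{2J}$.

For every integer $q\ge1$, there is a grid of at most $q$ points that leaves posterior variance at most $Cq^{-2\nu/d}$ throughout $\mathcal X$ (Wu and Schaback, 1993). Hence $\Gamma$ is the sum of a matrix of rank at most $q$ and a positive semidefinite matrix of trace at most $CJq^{-2\nu/d}$. Its $2q$-th largest eigenvalue is therefore at most $CJq^{-1-2\nu/d}$, and its largest is at most $J$. Multiplying the resulting bounds on all eigenvalues and using $J!\ge(J/e)^J$ gives $\det\Gamma\le(CJ^{-2\nu/d})^J$. Thus $J\le C\tau^{-d/\nu}$. ∎
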